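# An oracle-optimal data-dependent generalisation error bound for the AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

Rademacher bounds for the Area Under the ROC Curve (AUC) hold for every class of functions, but they overestimate the true deviation by a factor that does not vanish as the sample grows. We give a data-dependent bound that holds for every class of bounded losses, every distribution and every sample size. For all functions simultaneously, it matches with leading constant one the best bound of a prescribed shape that could be written with knowledge of the distribution. The shape may be constant, or proportional to the standard error of each function. The price is a small relative change in the failure probability and an additive remainder, which is itself computed from the data. We show that no valid bound can avoid a remainder of this order. For kernel classes, the remainder is controlled by a log-determinant and is of smaller order than the usual convergence rate.

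## 1. Introduction

In bipartite ranking, one observes a sample $S$ of $n$ positive instances $x_i$ and $m$ negative instances $x'_j$, and looks for a scoring function $f$ that ranks positives above negatives. Algorithms that optimise the AUC minimise

$$\hat{\mathbb E}Q=\frac1{nm}\sum_{i,j}Q(x_i,x'_j)$$

over a class $\mathcal Q$ of losses with values in $[0,1]$, such as $Q_f(x,x')=I_{f(x)\le f(x')}$. Usunier, Amini and Gallinari (2005a, Theorem 1) proved that, with probability at least $1-\delta$, all $Q\in\mathcal Q$ satisfy

$$\mathbb EQ\le\hat{\mathbb E}Q+R^{AUC}_{n,m}(\mathcal Q)+\sqrt{\frac{n+m}{2nm}\ln\frac1\delta},\tag{1}$$

where $R^{AUC}_{n,m}(\mathcal Q)=2\,\mathbb E\sup_Q\frac1{nm}\sum_{i,j}(\sigma_i+\nu_j)Q(x_i,x'_j)$ and $\sigma_i,\nu_j$ are independent random signs.

This bound loses in three ways. Symmetrisation inflates the complexity term, a concentration inequality stands in for the true tail, and all functions receive the same margin whatever their variance. Later work has reduced each of these losses. The limit of such improvements is set by an *oracle* who knows the distribution and, for a given shape $w$, uses the smallest $\kappa$ for which $\mathbb EQ\le\hat{\mathbb E}Q+\kappa w(Q)$ holds uniformly with the required probability.

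In this paper, we show that the sample alone suffices to match this oracle, with no assumption on entropy, variance or symmetry. The remainder is of order $\ln\hat W/\min(n,m)$, plus a logarithmic confidence term, where $\hat W$ is the Wills functional of the class on the sample. For linear rankers in dimension $d$, this is $d/\min(n,m)$ up to a logarithm, whereas the losses in (1) can be of order $\sqrt{d/\min(n,m)}$.

Section 2 reviews earlier work. Section 3 contains the bound and the corresponding lower bound. Section 4 estimates the remainder from the data and treats kernel classes.

## 2. Related work

Agarwal et al. (2005) bounded the AUC deviation with rank-shatter coefficients. Clémençon et al. (2008, 2021) obtained finer results from Hoeffding's decomposition. Usunier et al. (2005b) introduced fractional Rademacher averages, which Ralaivola and Amini (2015) localised in the manner of Bartlett et al. (2005). These bounds rest on symmetrisation and exponential inequalities, and do not identify the oracle's leading term.

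The closest finite-sample results concern resampling. Arlot et al. (2010) obtain valid bounds from Rademacher quantiles when the observations are symmetric. We borrow from them the idea of slightly lowering the level and adding a remainder. Maillard and Saumard (2026) prove concentration of the bootstrap supremum for arbitrary classes, and remark that the rate at which its mean approaches the true mean may depend on entropy. For a single mean, Austern and Mackey (2022) combine finite-sample validity with asymptotic exactness.

A second line of work approximates the law of the supremum. It covers VC-type empirical processes and $U$-processes (Chernozhukov et al., 2016; Chen & Kato, 2020), and some classes without entropy conditions (Giessing, 2023). Nearly root-$n$ approximations are now available for finitely many standardised coordinates with general covariance (Chernozhukov et al., 2026; Lopes & Masini, 2026). The errors in these results depend on structural assumptions or on population quantities. Our Lemma 4 is a tool of this family, proved here in the form we need. Our contribution is the oracle inequality of Theorem 1, which holds function by function, for arbitrary classes, with an observable remainder of optimal order.

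The Wills functional was studied as a complexity measure by Mourtada (2023) and applied to function classes by Block et al. (2024). Grünwald and Mehta (2017) relate similar integrals to Rademacher averages.

## 3. A self-calibrating generalisation error bound

### 3.1. Notations and Definitions

The $x_i$ have law $\mathcal D_1$, the $x'_j$ have law $\mathcal D_{-1}$, and all instances and signs are independent. We write $N=\min(n,m)$. The class $\mathcal Q$ is a nonempty set of measurable maps $\mathcal X^2\to[0,1]$, taken countable to avoid measurability questions. The letter $C$ denotes a numerical constant that may change from line to line.

The deviation, the Rademacher process and its centred version are

$$D(Q)=\mathbb EQ-\hat{\mathbb E}Q,\qquad \tilde D(Q)=\frac1{nm}\sum_{i,j}(\sigma_i+\nu_j)Q(x_i,x'_j),\qquad \hat D(Q)=\tilde D(Q)-(\bar\sigma+\bar\nu)\hat{\mathbb E}Q,$$

where bars denote sample averages. Put $u_Q(x)=\mathbb E_{x'}Q(x,x')-\mathbb EQ$ and $v_Q(x')=\mathbb E_xQ(x,x')-\mathbb EQ$. The first-order standard error and its estimate are given by

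$$s(Q)^2=\frac{\mathbb Eu_Q^2}n+\frac{\mathbb Ev_Q^2}m,\qquad \hat s(Q)^2=\mathbb E_{\sigma,\nu}\hat D(Q)^2.$$

Up to normalisation, $\hat s$ is the estimator of DeLong et al. (1988). A **shape** is a pair $(w,\hat w)$ of one of two kinds:

- $\hat w=w$ is a function on $\mathcal Q$, fixed in advance and bounded away from $0$ and $\infty$, for example $w\equiv1$;
- $w=s$ and $\hat w=\hat s$.

**Quantiles and tail means.** Let $q_\alpha(Y)=\inf\{t:\mathbb P(Y>t)\le\alpha\}$. For $0<\alpha\le1$, the tail mean is

$$T_\alpha(Y)=\frac1\alpha\int_0^\alpha q_a(Y)\,da=\inf_t\Big\{t+\frac{\mathbb E(Y-t)_+}\alpha\Big\}=\max_{0\le\pi\le1,\ \mathbb E\pi=\alpha}\frac{\mathbb E[\pi Y]}\alpha\tag{2}$$

(see Rockafellar & Uryasev, 2002). It is monotone and subadditive, with $q_\alpha\le T_\alpha$ and $T_1=\mathbb E$. The map $\alpha\mapsto\alpha T_\alpha$ is concave, and Jensen's inequality gives

$$T_\alpha(Y)\le\lambda^{-1}\ln(\mathbb Ee^{\lambda Y}/\alpha)\qquad(\lambda>0).\tag{3}$$

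We write $q_\alpha(\cdot|S)$ and $T_\alpha(\cdot|S)$ when only the signs are random.

**The Wills functional.** Let $g$ be standard Gaussian in $\mathbb R^N$, with density $\gamma_N$. For a bounded set $A\subset\mathbb R^N$, define

$$W(A)=\int\sup_{a\in A}\gamma_N(y-a)\,dy=\mathbb E\sup_{a\in A}e^{\langle g,a\rangle-|a|^2/2}.$$

This functional is translation invariant and satisfies $1\le W(A)\le|A|$. It does not increase when a 1-Lipschitz function is applied to the coordinates (Mourtada, 2023). To see this, take $A$ finite and fix all coordinates of $y$ but one. Each superlevel set of the integrand is then a union of intervals. Contracting their centres sends each connected component into an interval no longer than itself. The general case follows by monotone convergence.

Let $z_i=(x_i,x'_i)$ for $i\le N$. For $0<\eta\le1/3$, set

$$\hat W=W\big(\{(Q(z_i))_{i\le N}:Q\in\mathcal Q\}\big),\qquad \hat r=\frac1N\ln\frac{N\hat W}\eta,\qquad r=\frac1N\ln\frac{N\,\mathbb E\hat W}\eta.$$

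Note that $Nr\ge1$.

### 3.2. Main result

**Theorem 1.** *There are numerical constants $C_1,C_2,C_3$ with the following property. Let $(w,\hat w)$ be a shape, $0<\delta<1$, $0<\varepsilon\le1/2$ and $\eta=\varepsilon\delta/12$. Define from the sample*

$$\hat\kappa=\inf\Big\{\kappa\ge0:\ \mathbb P_{\sigma,\nu}\big(\exists Q:\hat D(Q)>\kappa\hat w(Q)+C_1\hat r/\varepsilon\big)\le(1-\varepsilon/2)\delta\Big\},$$

$$\hat\Delta(Q)=\hat\kappa\,\hat w(Q)+C_2\hat r/\varepsilon.$$

*(a) With probability at least $1-\delta$, all $Q\in\mathcal Q$ satisfy*

$$\mathbb EQ\le\hat{\mathbb E}Q+\hat\Delta(Q).$$

*(b) Let $\kappa\ge0$ be any number, possibly depending on the distribution, such that with probability at least $1-(1-\varepsilon)\delta$ all $Q$ satisfy $\mathbb EQ\le\hat{\mathbb E}Q+\kappa w(Q)+r/\varepsilon$. Then, with probability at least $1-\varepsilon\delta/4$, all $Q$ satisfy*

$$\hat\Delta(Q)\le\kappa w(Q)+C_3r/\varepsilon.$$

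With $w\equiv1$, part (b) applies to the bound (1), to any sharper distribution-dependent bound, and to the exact quantile of $\sup_QD(Q)$ when it is nonnegative. With $w=s$, it applies to the best simultaneous Bernstein-type bound.

There is a gain even for a single function with nonzero $u_Q$ and $v_Q$. At $\delta=0.05$, for small $\varepsilon$ and large $N$, the central limit theorem allows $\kappa$ close to $1.645$ in (b). Bernstein's inequality gives $\sqrt{2\ln20}\approx2.448$.

We derive Theorem 1 from a two-sided comparison between the true deviation and the Rademacher process.

**Theorem 2.** *Let $c:\mathcal Q\to[0,\infty)$ be nonrandom. With probability at least $1-\eta$, for all $\alpha\in[\eta,1]$,*

$$\Big|T_\alpha\big(\sup_Q[D(Q)-c(Q)]\big)-T_\alpha\big(\sup_Q[\hat D(Q)-c(Q)]\,\big|\,S\big)\Big|\le Cr.$$

*Proof.* Call a variable $Y\ge0$ *negligible* if $\mathbb Ee^{NY/C}\le e^{Nr}$ for a numerical constant $C$. By (3) and Markov's inequality, such a variable has three properties:

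- $T_\alpha(Y)\le Cr$ for all $\alpha\ge\eta$;
- $Y\le Cr$ with probability at least $1-\eta$;
- with probability at least $1-\eta/2$, $T_\alpha(Y|S)\le Cr$ for all $\alpha\ge\eta$.

The first step replaces both processes by finitely many sums of independent variables (the proof is in Appendix A).

**Lemma 3.** *There are $Q_1,\dots,Q_M\in\mathcal Q$ with $\ln M\le Nr$, and a map $k$ from $\mathcal Q$ onto $\{1,\dots,M\}$ with $\mathbb E(Q-Q_{k(Q)})^2\le9r$, for which the following holds. Write $u_k=u_{Q_k}$, $v_k=v_{Q_k}$ and*

$$L_k=-\frac1n\sum_iu_k(x_i)-\frac1m\sum_jv_k(x'_j),\qquad \hat L_k=\frac1n\sum_i\sigma_iu_k(x_i)+\frac1m\sum_j\nu_jv_k(x'_j).$$

*With $k=k(Q)$, the supremum over $Q$ of each of the following is negligible:*

$$|D(Q)-L_k|,\qquad|\hat D(Q)-\hat L_k|,\qquad|\tilde D(Q)-\hat L_k-(\bar\sigma+\bar\nu)\mathbb EQ_k|,\qquad N(\hat s(Q)-s(Q))^2.$$

The second step shows that tail means of maxima of such sums are determined, up to a small error, by the covariance (Appendix B).

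**Lemma 4.** *Let $(\xi_i)_{i\le n}$ and $(\xi'_j)_{j\le m}$ be two independent i.i.d. sequences of centred vectors in $[-1,1]^M$. Let $U=\frac1n\sum_i\xi_i+\frac1m\sum_j\xi'_j$, and let $G$ be centred Gaussian with the covariance of $U$. For all $c\in\mathbb R^M$ and $0<\alpha\le1$,*

$$\big|T_\alpha(\max_k[U_k-c_k])-T_\alpha(\max_k[G_k-c_k])\big|\le\frac CN\ln\frac{eM}\alpha.$$

The third step conditions on the sample (Appendix C).

**Lemma 5.** *Let $c\in\mathbb R^M$ and $Y=\max_k[\hat L_k-c_k]$. With probability at least $1-\eta/2$, we have $|T_\alpha(Y|S)-T_\alpha(Y)|\le Cr$ for all $\alpha\in[\eta,1]$.*

Returning to Theorem 2, put $c_k=\inf\{c(Q):k(Q)=k\}$. By Lemma 3, the two suprema differ by negligible variables from $\max_k[L_k-c_k]$ and $\max_k[\hat L_k-c_k]$ respectively. The vectors $L$ and $\hat L$ have the same covariance. By Lemma 4, the unconditional tail means of these two maxima therefore differ by at most $Cr$. Lemma 5 and subadditivity complete the proof. □

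*Proof of Theorem 1.* Put

$$Z_\kappa=\sup_Q[D(Q)-\kappa w(Q)],\qquad \hat Z_\kappa=\sup_Q[\hat D(Q)-\kappa\hat w(Q)],$$

and let $\alpha_1=(1-\varepsilon/4)\delta$, $\alpha_2=(1-\varepsilon/2)\delta$, $\alpha_3=(1-\varepsilon)\delta$. All three levels exceed $2\eta$. By definition,

$$\hat\kappa=\inf\{\kappa\ge0:q_{\alpha_2}(\hat Z_\kappa|S)\le C_1\hat r/\varepsilon\}.$$

This is finite, since $|\hat D|\le2$ and $|\hat D|\le\sqrt{n+m}\,\hat s$. Below, $C_0\ge1$ is one sufficiently large numerical constant.

We first find $\kappa_0$ such that

$$q_{2\eta}(Z_{\kappa_0})\le C_0r.\tag{4}$$

For a fixed shape, take $\kappa_0=1/\inf w$. For $w=s$, take $\kappa_0=2\sqrt{Nr}$. Indeed, $\ln(M/\eta)\le2Nr$, so Bernstein's inequality and a union bound give $L_k\le\kappa_0s(Q_k)+2r$ for all $k$, with probability at least $1-\eta$. Moreover $s$ is a seminorm, so $|s(Q)-s(Q_{k(Q)})|\le\sqrt{18r/N}$. Lemma 3 now gives (4).

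Fix $\kappa\in[0,\kappa_0]$. We apply Theorem 2 with $c=\kappa w$, the last assertion of Lemma 3, and Lemma 8 of Section 4. On an event $E_\kappa$ of probability at least $1-3\eta$, they give

$$r/7\le\hat r\le3r,\qquad \kappa\sup_Q|\hat w(Q)-w(Q)|\le C_0r,\tag{5}$$

and $|T_\alpha(Z_\kappa)-T_\alpha(\hat Z_\kappa|S)|\le Cr$ for all $\alpha\ge\eta$. For $\alpha'<\alpha$, formula (2) implies

$$q_\alpha\le\frac{\alpha T_\alpha-\alpha'T_{\alpha'}}{\alpha-\alpha'}\le q_{\alpha'}.$$

Hence, on $E_\kappa$,

$$q_{\alpha_1}(Z_\kappa)-C_0r/\varepsilon\le q_{\alpha_2}(\hat Z_\kappa|S)\le q_{\alpha_3}(Z_\kappa)+C_0r/\varepsilon.\tag{6}$$

Set $C_1=14C_0$, $A=C_0+3C_1+1$, $C_2=7(A+C_0)$ and $C_3=C_0+3C_2$.

(a) The map $\kappa\mapsto q_{\alpha_1}(Z_\kappa)$ is nonincreasing, and it is continuous because $w$ is bounded. Let $\kappa^*$ be the least $\kappa\ge0$ at which it is at most $Ar/\varepsilon$. By (4), $\kappa^*\le\kappa_0$.

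If $\kappa^*>0$, then $q_{\alpha_1}(Z_{\kappa^*})=Ar/\varepsilon$, and (5) and (6) give $q_{\alpha_2}(\hat Z_{\kappa^*}|S)>C_1\hat r/\varepsilon$ on $E_{\kappa^*}$. Thus $\hat\kappa\ge\kappa^*$ on $E_{\kappa^*}$, which is also true if $\kappa^*=0$. With probability at least $1-\alpha_1-3\eta=1-\delta$, all $Q$ therefore satisfy

$$D(Q)\le\kappa^*w(Q)+Ar/\varepsilon\le\hat\kappa\hat w(Q)+(A+C_0)r/\varepsilon\le\hat\Delta(Q).$$

(b) Let $\kappa'=\min(\kappa,\kappa_0)$. By the hypothesis or by (4), $q_{\alpha_3}(Z_{\kappa'})\le C_0r/\varepsilon$. On $E_{\kappa'}$, (6) gives

$$q_{\alpha_2}(\hat Z_{\kappa'}|S)\le2C_0r/\varepsilon\le C_1\hat r/\varepsilon.$$

So $\hat\kappa\le\kappa'$, and (5) yields $\hat\Delta(Q)\le\kappa'w(Q)+C_3r/\varepsilon$. □

The same lemmas give a direct comparison with (1): half of its complexity term can be replaced by the remainder.

**Corollary 6.** *Take $\eta=1/3$. With probability at least $1-\delta$, all $Q\in\mathcal Q$ satisfy*

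$$\mathbb EQ\le\hat{\mathbb E}Q+\tfrac12R^{AUC}_{n,m}(\mathcal Q)+\sqrt{\frac{n+m}{2nm}\ln\frac1\delta}+Cr.$$

*Proof.* The vector $\tilde L_k=\hat L_k+(\bar\sigma+\bar\nu)\mathbb EQ_k$ satisfies the hypotheses of Lemma 4. Its two terms are uncorrelated, so its covariance dominates that of $L$. The corresponding Gaussian vectors thus satisfy $\mathbb E\max G\le\mathbb E\max\tilde G$, by Jensen's inequality. Lemmas 3 and 4 with $\alpha=1$ give $\mathbb E\sup D\le\mathbb E\sup\tilde D+Cr$. McDiarmid's inequality, with differences $1/n$ and $1/m$, concludes. □

For fixed $\varepsilon$, the remainder in Theorem 1 has the best possible order. Every valid bound may have to pay it, even when the true deviation is arbitrarily small.

**Proposition 7.** *Let $\delta\le1/4$, $\theta>0$ and $\frac1N\ln\frac N\eta\le p\le1$. There are a finite class of losses $I_{f(x)\le f(x')}$ and a distribution for which $r\le2p$ and $\sup_QD(Q)\le\theta$ almost surely, with the following property. If a bound $\Delta(S,Q)$ satisfies Theorem 1(a) for all distributions, then $\max_Q\Delta(S,Q)\ge p/2$ with probability at least $1/2$.*

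*Proof.* Take an integer $b\ge\max(4n^2,1/\theta)$ and $\mathcal X=\{1,\dots,b^2\}\cup\{*,\circ\}$. For each $A\subset\{1,\dots,b^2\}$ with $|A|\le b$, let $f_A$ equal $-1$ on $A$, $0$ at $\circ$, and $1$ elsewhere. All negative instances equal $\circ$, so the loss of $f_A$ is $I_{x\in A}$. A positive instance equals $*$ with probability $1-p$ and is otherwise uniform on $\{1,\dots,b^2\}$.

Then $\sup D\le p/b\le\theta$. Also $\hat W\le2^{\#\{i\le N:\,x_i\ne*\}}$, so $\mathbb E\hat W\le(1+p)^N$ and $r\le2p$.

Now replace the uniform part by the uniform law on a set $A$ of size $b$. Removing the observed points from $A$ shows that $\sup D\ge p(1-n/b)\ge p/2$ for every sample. Hence $\max_Q\Delta\ge p/2$ with probability at least $3/4$ under this law.

Finally, choose $A$ uniformly at random. Given the positions of the $*$'s, and given that no integer is drawn twice, the sample has the same law as under the original distribution. The two laws of $S$ are therefore within $n^2/b\le1/4$ in total variation. □

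## 4. Calculating the remainder using the data

The next lemma, used above, allows $r$ to be replaced by $\hat r$. Its proof adapts the argument for combinatorial entropies in Boucheron et al. (2013).

**Lemma 8.** *We have $\ln\mathbb E\hat W\le(e-1)\mathbb E\ln\hat W$. With probability at least $1-\eta$, $r/7\le\hat r\le3r$.*

*Proof.* Let $V=\ln\hat W$, and let $V_i$ be the same quantity with coordinate $i$ deleted. Integrating first in $y_i$ gives

$$0\le V-V_i\le\ln\int\sup_{a\in[0,1]}\gamma_1(y-a)\,dy=\ln\big(1+(2\pi)^{-1/2}\big)\le1.$$

Let $F$ and $F_i$ be the integrands defining $e^V$ and $e^{V_i}$. Gaussian densities factorise, so $F^{N-1}\le\prod_iF_i$. For $N\ge2$, the Loomis–Whitney inequality

$$\int\prod_iF_i^{1/(N-1)}\le\prod_i\Big(\int F_i\Big)^{1/(N-1)}$$

then gives $\sum_i(V-V_i)\le V$. This is trivial for $N=1$.

Thus $V$ is self-bounding. By Theorem 6.12 of Boucheron et al. (2013), $\ln\mathbb Ee^{\lambda V}\le(e^\lambda-1)\mathbb EV$ for all real $\lambda$. The choice $\lambda=1$ gives the first claim. Using also $\lambda=-1$, and Markov's inequality twice, we obtain with probability at least $1-\eta$

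$$e^{-1}\ln\mathbb E\hat W-\ln(2/\eta)\le V\le\ln\mathbb E\hat W+\ln(2/\eta).$$

The second claim follows because $\ln(2/\eta)\le2\ln(N/\eta)$. □

For the 0–1 loss, $\hat W$ is at most the number of ranking patterns on $N$ pairs. For linear rankers in dimension $d\le N$, Sauer's lemma gives $\ln\hat W\le d\ln(eN/d)$.

Now let $K$ be a kernel with separable reproducing space $\mathcal H$ and feature map $\Phi$. Let $\phi(t)=\min(1,(1-t)_+)$, and consider the losses $Q_f(x,x')=\phi(f(x)-f(x'))$ with $\|f\|_{\mathcal H}\le B$. By continuity, all suprema reduce to a countable subclass. Let $\Gamma$ be the Gram matrix of the vectors $\zeta_i=\Phi(x_i)-\Phi(x'_i)$, $i\le N$.

**Lemma 9.** *For this class,*

$$\ln\hat W\le\hat d:=\tfrac12\inf_{\lambda>0}\big\{\lambda B^2+\ln\det(I+\Gamma/\lambda)\big\}.$$

*If $\mathbb EK(x,x)<\infty$ under $\mathcal D_1$ and $\mathcal D_{-1}$, then $\mathbb E\hat d=o(\sqrt N)$.*

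*Proof.* By contraction, we may drop $\phi$. Write $Af=(\langle f,\zeta_i\rangle)_{i\le N}$. For $\|f\|\le B$, the ridge regression identity gives

$$|y-Af|^2+\lambda B^2\ge\min_{f'}\{|y-Af'|^2+\lambda\|f'\|^2\}=y^\top(I+\Gamma/\lambda)^{-1}y.$$

Exponentiating and integrating in $y$ proves the first claim.

Let $\mu_j=\mathbb E\langle\zeta_1,e_j\rangle^2$ in an orthonormal basis $(e_j)$, so that $\sum_j\mu_j<\infty$. Hadamard's and Jensen's inequalities, with $\lambda=t\sqrt N$, give

$$\frac{2\,\mathbb E\hat d}{\sqrt N}\le tB^2+\sum_j\frac{\ln(1+\sqrt N\mu_j/t)}{\sqrt N}.$$

The sum tends to zero by dominated convergence, and $t>0$ is arbitrary. □

Since $I_{f(x)\le f(x')}\le Q_f(x,x')$, Theorem 1 and Lemmas 8 and 9 yield the following result.

**Theorem 10.** *With the notation of Theorem 1, with probability at least $1-\delta$, all $f$ with $\|f\|_{\mathcal H}\le B$ satisfy*

$$\mathbb P\big(f(x)\le f(x')\big)\le\hat{\mathbb E}Q_f+\hat\kappa\,\hat w(Q_f)+\frac{C_2}{\varepsilon N}\Big(\hat d+\ln\frac{12N}{\varepsilon\delta}\Big).$$

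*Fix $B,\delta,\varepsilon$ and a distribution satisfying the moment condition of Lemma 9. Then the last term is $o(N^{-1/2})$ in probability, and the remainder in Theorem 1(b) is $o(N^{-1/2})$.*

Thus, in any dimension, the oracle bound for the loss $\phi$ is attained up to a term of smaller order than the rate $\sqrt{(n+m)/nm}$ of Usunier et al. (2005a, Theorem 6).

## 5. Conclusion and perspectives

We have shown that the centred Rademacher process for the AUC determines the best generalisation bound of a given shape, up to an observable remainder whose order cannot be improved in general. With the standard error as shape, each function receives its own margin.

The result has limits. The constants $C_1,C_2,C_3$ are numerical but have not been evaluated or optimised, so we claim no gain over (1) at moderate sample sizes. For very rich classes, the remainder can be as large as the leading term, as Proposition 7 shows it must be. Computing $\hat\kappa$ requires suprema over the class, as does any Rademacher average. Finally, we do not know whether the factor $1/\varepsilon$, which is absent from Theorem 2, is needed in Theorem 1.

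## Appendix A: proof of Lemma 3

By Jensen's inequality, a variable $Y\ge0$ is negligible as soon as $\mathbb Ee^{NY/C}\le e^{CNr}$. Negligibility, with a common constant, is therefore preserved by sums of boundedly many terms, by averages, and by maxima of at most $e^{CNr}$ terms.

We also use the following consequence of Hoeffding's lemma. If $A$ is an average of at least $N$ independent centred variables bounded by $2$, then

$$\mathbb Ee^{NA^2/16}\le\sqrt2.\tag{7}$$

So squares and absolute products of such averages are negligible.

**Step 1: the net.** Consider the densities $p_Q(z,y)=\gamma_N\big(y-(Q(z_i))_i\big)$ with respect to the product of the law of $(z_i)_{i\le N}$ and Lebesgue measure. They satisfy $\int\sup_Qp_Q=\mathbb E\hat W$ and

$$\int\min(p_Q,p_{Q'})\le\int\sqrt{p_Qp_{Q'}}=\big(\mathbb Ee^{-(Q-Q')^2/8}\big)^N\le e^{-N\mathbb E(Q-Q')^2/9}.$$

Let $M_0=\lceil2\mathbb E\hat W\rceil\le e^{Nr}$. Suppose that $M_0$ functions had pairwise squared distances above $9r$. Integrating $\max_kp_k\ge\sum_kp_k-\sum_{k<l}\min(p_k,p_l)$ would give

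$$\mathbb E\hat W\ge M_0-(M_0-1)/2>\mathbb E\hat W,$$

which is impossible. A maximal separated set thus has $M<M_0$ elements. Let $Q_{k(Q)}$ be an element of this set nearest to $Q$.

**Step 2: the cells.** Fix $k$, let $H_k=\{Q-Q_k:k(Q)=k\}$, which contains $0$, and put $\lambda=1/(4\pi)$. Define the finite quantities

$$\Lambda=\ln\mathbb E\exp\Big(\lambda\sup_{h\in H_k}\sum_{i\le N}\sigma_ih(z_i)\Big),\qquad\Lambda'=\ln\mathbb E\exp\Big(\frac\lambda4\sup_{h\in H_k}\sum_{i\le N}h(z_i)^2\Big).$$

By translation invariance and contraction, the Wills functional of $H_k/\sqrt{8\pi}$ on the sample is at most $\hat W$. Write $g_i=\sigma_i|g_i|$ and apply Jensen's inequality to the $|g_i|$, whose mean is $\sqrt{2/\pi}$. This gives

$$\mathbb E\exp\sup_{h\in H_k}\sum_{i\le N}\Big(2\lambda\sigma_ih(z_i)-\frac\lambda4h(z_i)^2\Big)\le\mathbb E\hat W\le e^{Nr}.$$

By the Cauchy–Schwarz inequality, $2\Lambda\le Nr+\Lambda'$.

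The contraction principle states that $\mathbb E\Psi(\sup_t\sum_i\sigma_i\varphi(t_i))\le\mathbb E\Psi(\sup_t\sum_i\sigma_it_i)$ for convex nondecreasing $\Psi$ and 1-Lipschitz $\varphi$ with $\varphi(0)=0$ (Boucheron et al., 2013, Theorem 11.6). Centring $h^2$, symmetrising, and applying this principle to $\varphi(t)=t^2/2$ on $[-1,1]$ gives $\Lambda'\le9\lambda Nr/4+\Lambda$. Hence $\Lambda\le2Nr$ and $\Lambda'\le3Nr$.

Symmetrise once more, and take the maximum over $k$ and over both signs. With $H=\bigcup_kH_k$, the suprema over $h\in H$ of

$$\Big|\frac1N\sum_i\sigma_ih(z_i)\Big|,\qquad\Big|\frac1N\sum_ih(z_i)-\mathbb Eh\Big|,\qquad\frac1N\sum_ih(z_i)^2$$

are then negligible. Following Hoeffding (1963), the average over all $nm$ pairs is the mean, over all matchings of size $N$, of the average along the matching. Each matching has the law of $(z_i)_{i\le N}$. Consequently,

$$\sup_H|\tilde D(h)|,\qquad\sup_H|D(h)|,\qquad\sup_H\hat{\mathbb E}h^2\qquad\text{are negligible.}\tag{8}$$

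**Step 3: the degenerate parts.** Write $Q_k=\mathbb EQ_k+u_k+v_k+d_k$. Then $|d_k|\le2$, and $d_k$ has mean zero in each argument.

For any kernel $d$ with these two properties, put $A(x)=\frac1m\sum_jd(x,x'_j)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and then Jensen's inequality,

$$\mathbb E\big[e^{\pm N\hat{\mathbb E}d/4}\,\big|\,(x'_j)\big]\le e^{N\mathbb E_xA(x)^2/16}\le\mathbb E_xe^{NA(x)^2/16}.$$

By (7), $|\hat{\mathbb E}d|$ is negligible. Attaching the signs to the instances, the same argument applies to the kernels $\sigma d_k$ and $\nu d_k$. So $\max_k|\hat{\mathbb E}d_k|$ and $\max_k|\tilde D(d_k)|$ are negligible.

For $Q=Q_k+h$, we have

$$D(Q)-L_k=D(h)-\hat{\mathbb E}d_k,$$

$$\tilde D(Q)-\hat L_k-(\bar\sigma+\bar\nu)\mathbb EQ_k=\tilde D(h)+\tilde D(d_k)+\bar\nu\bar u_k+\bar\sigma\bar v_k,$$

$$(\bar\sigma+\bar\nu)(\hat{\mathbb E}Q-\mathbb EQ_k)=(\bar\sigma+\bar\nu)\big(\mathbb Eh+\bar u_k+\bar v_k+\hat{\mathbb E}d_k-D(h)\big).$$

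Every term on the right is negligible uniformly in $Q$, by the preceding bounds, $(\mathbb Eh)^2\le9r$ and $|\bar\sigma+\bar\nu|\le2$. The second line minus the third is $\hat D(Q)-\hat L_k$. This proves the first three assertions.

**Step 4: the standard errors.** Let $\hat u_Q(x)=\frac1m\sum_jQ(x,x'_j)-\hat{\mathbb E}Q$. Write $\|\cdot\|_n$ and $\|\cdot\|$ for the empirical and true $L^2$ norms on positive instances. Then $\sqrt N|\hat s(Q)-s(Q)|$ is at most $|\|\hat u_Q\|_n-\|u_Q\||$ plus the analogous term for negative instances. For $Q=Q_k+h$,

$$\big|\|\hat u_Q\|_n-\|u_Q\|\big|\le(\hat{\mathbb E}h^2)^{1/2}+3\sqrt r+\|\hat u_{Q_k}-u_k\|_n+\big|\|u_k\|_n-\|u_k\|\big|.$$

The square of the first term is negligible by (8). The third term is at most $|\bar u_k|+\|A\|_n$, with $A$ as in Step 3 for $d=d_k$, so its square is negligible by (7).

For the last term, Bernstein's inequality gives

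$$\big|\|u_k\|_n^2-\|u_k\|^2\big|\le\|u_k\|\sqrt{2t/n}+t/n$$

with probability at least $1-2e^{-t}$. This implies $|\|u_k\|_n-\|u_k\||\le3\sqrt{t/n}$, so its square is negligible too. Taking the maximum over $k$, and treating the negative instances in the same way, finishes the proof. □

## Appendix B: proof of Lemma 4

Write $\tau(Y)=T_\alpha(\max_k[Y_k-c_k])$. Then $|\tau(Y)-\tau(Y')|\le T_\alpha(\|Y-Y'\|_\infty)$. By (2), $\tau$ is monotone for the convex order $\preceq$.

**Step 1: Poisson sample sizes.** Extend both sequences, let $n',m'$ be independent Poisson variables with means $n,m$, and put

$$X=\frac1n\sum_{i\le n'}\xi_i+\frac1m\sum_{j\le m'}\xi'_j.$$

The partial sums $S_j$ of the $\xi_i$ satisfy $S_j\preceq S_l$ and $S_l/l\preceq S_j/j$ for $1\le j\le l$, by conditional Jensen. Hence, for every $j\ge0$,

$$\min(1,j/n)\,S_n\preceq S_j\preceq\max(1,j/n)\,S_n.$$

The convex order is preserved by independent sums and by mixtures. So $|\tau(X)-\tau(U)|$ is at most $T_\alpha(|n'/n-1|\,\|S_n/n\|_\infty)$ plus the analogous term for $m$. The Poisson moment generating function and (7) give

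$$\mathbb E\exp\big(|n'-n|\,\|S_n/n\|_\infty/4\big)\le2\,\mathbb E\exp\big(n\|S_n/n\|_\infty^2/16\big)\le3M.$$

By (3), $|\tau(X)-\tau(U)|\le\frac8N\ln(3M/\alpha)$.

Add a coordinate with index $0$, equal to zero, to $X$ and $G$. Then $X$ is the value at time $1$ of a compound Poisson process $(X_t)$. Its jump measure $\Pi$ is finite, centred, supported on $\{\|v\|_\infty\le1/N\}$, and satisfies $\int vv^\top d\Pi=\operatorname{Cov}G$.

**Step 2: smoothing.** We use the soft maximum, as in Chatterjee (2005). Put $\lambda=30/N$ and

$$F(z)=2\lambda\ln\sum_{k=0}^Me^{z_k/(2\lambda)},\qquad\psi_t(z)=\mathbb EF(z+\sqrt t\,G).$$

Then $\partial_t\psi_t=\frac12\int\nabla^2\psi_t[v,v]\,d\Pi$, and $\nabla\psi_t$ is a positive probability vector.

Each coordinate of $\nabla F$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each coordinate of $\nabla\psi_t$ is log-concave too. Its logarithm is $\lambda^{-1}$-Lipschitz for $\|\cdot\|_\infty$.

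Fix $z$ and $\|v\|_\infty\le1/N$. Write $p=\nabla\psi_t(z)$ and $p^v=\nabla\psi_t(z+v)$. Let $a_k$ be the derivative of $\ln p_k$ in the direction $v$, so that $|a_k|\le1/30$. Put

$$I=\sum_kp_ka_k^2,\qquad e_k=p_k^v-p_k-p_ka_k.$$

Log-concavity gives $p^v_k\le p_ke^{a_k}$, hence $e_k\le p_ka_k^2$. Since $\sum_ke_k=0$, it follows that $\sum_k|e_k|\le2I$. Applying this to $\theta v$ and integrating over $\theta\in[0,1]$,

$$\Big|\psi_t(z+v)-\psi_t(z)-\langle p,v\rangle-\tfrac12\nabla^2\psi_t(z)[v,v]\Big|\le\frac{2I}{3N}.\tag{9}$$

Also $|e_k|\le p_k/10$, so $\sum_ke_k^2/p_k\le I/5$. The triangle inequality then gives $\sum_k(p_k^v-p_k)^2/p_k\ge I/4$. As $(\sqrt{p_k^v}+\sqrt{p_k})^2\le5p_k$, the squared Hellinger distance satisfies

$$h^2(p,p^v):=\sum_k\big(\sqrt{p^v_k}-\sqrt{p_k}\big)^2\ge I/20.\tag{10}$$

**Step 3: two potentials.** We absorb the error in (9) by an entropy term. On the open probability simplex, let $H$ be the Shannon entropy and define

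$$J_t(p)=\inf_z\{\psi_t(z)-\langle p,z\rangle\},\qquad V_t^\pm(y)=\sup_p\{\langle p,y\rangle+J_t(p)\pm\lambda H(p)\}.$$

We have $0\le J_t\le\psi_t(0)$ and $V_t^-\le\psi_t\le V_t^+$.

On $\mathbf 1^\perp$, the function minimised in $J_t$ is coercive, and

$$0<\nabla^2\psi_t(z)\le\frac{\operatorname{diag}p-pp^\top}{2\lambda}\qquad\text{when }p=\nabla\psi_t(z).$$

So $\nabla\psi_t$ is a diffeomorphism from $\mathbf 1^\perp$ onto the open simplex. Inverting the Hessians shows that $J_t-2\lambda H$ is concave.

The objective in $V_t^\pm$ is therefore a bounded concave function plus a positive multiple of $H$. The derivative of $H$ towards the barycentre tends to $+\infty$ at the boundary, so the maximiser $p=\nabla\psi_t(z)$ exists and is unique. By the implicit function theorem it is smooth in $(t,y)$, and

$$\partial_tV_t^\pm(y)=\partial_t\psi_t(z).$$

The first-order condition says that $y-z\pm\lambda\nabla H(p)$ is a multiple of $\mathbf 1$. It gives

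$$V_t^\pm(y+v)-V_t^\pm(y)=\sup_{p'}\big\{[\langle p',z+v\rangle+J_t(p')]-\psi_t(z)\mp\lambda\,\mathrm{KL}(p'\|p)\big\}.$$

The square bracket is maximal at $p'=p^v$, where it equals $\psi_t(z+v)$. By concavity of $J_t-2\lambda H$, it is at most $\psi_t(z+v)-2\lambda\,\mathrm{KL}(p'\|p^v)$.

For $V^+$, use $\mathrm{KL}\ge h^2$ and the triangle inequality for $h$. For $V^-$, choose $p'=p^v$. In both cases, (10) yields

$$\pm\big[V_t^\pm(y+v)-V_t^\pm(y)-\psi_t(z+v)+\psi_t(z)\big]\le-\frac\lambda2h^2(p,p^v)\le-\frac{3I}{4N}.$$

Combine this with (9) and integrate against the centred measure $\Pi$:

$$\pm\Big[\int\big(V_t^\pm(y+v)-V_t^\pm(y)\big)\,d\Pi-\partial_tV_t^\pm(y)\Big]\le0.$$

The functions $V^\pm$ are Lipschitz in $y$ and have bounded time derivative. We may thus differentiate $t\mapsto\mathbb EV_t^\pm(y+X_{1-t})$, and obtain

$$\mathbb EV_0^+(y+X)\le V_1^+(y),\qquad V_1^-(y)\le\mathbb EV_0^-(y+X).\tag{11}$$

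**Step 4: back to tail means.** Let $\ell=\ln(M/\alpha)$, $\mathbf e=(0,1,\dots,1)$ and $u=\langle p,\mathbf e\rangle$. Then

$$H(p)\le u\ln(eM/u)\le\ell u+\alpha.$$

Since $F(y)=\sup_p\{\langle p,y\rangle+2\lambda H(p)\}$, this implies

$$\max y\le F(y)\le\max(y+2\lambda\ell\mathbf e)+2\lambda\alpha,$$

$$V_1^+(y)\le\psi_1(y+\lambda\ell\mathbf e)+\lambda\alpha,\qquad\psi_1(y)\le V_1^-(y+\lambda\ell\mathbf e)+\lambda\alpha.$$

Together with (11) and $V_0^-\le F\le V_0^+$, these give

$$\mathbb E\max(y+X)\le\mathbb E\max(y+G+3\lambda\ell\mathbf e)+3\lambda\alpha,$$

and the same inequality with $X$ and $G$ exchanged. Take $y_0=0$ and $y_k=-c_k-t$, and minimise over $t$ in (2). We get

$$|\tau(X)-\tau(G)|\le3\lambda(\ell+1)=\frac{90}N\ln\frac{eM}\alpha.$$

With Step 1, this proves the lemma. □

## Appendix C: proof of Lemma 5

After a translation, we may assume $\min_kc_k=0$, so that $|Y|\le2$. Put $f_a(S)=T_a(Y|S)$ and $\bar f_a=\mathbb Ef_a(S)$. Denote the $n+m$ instances by $\omega_i$ and their signs by $\epsilon_i$. Then $\hat L_k=\sum_i\epsilon_ib_{ik}(\omega_i)$ with $|b_{ik}|\le1/N$.

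**Step 1: one level.** By (2),

$$f_a(S)=\max_\pi\frac1a\sum_k\mathbb E_\epsilon\big[\pi_k(\hat L_k-c_k)\big],$$

where the $\pi_k\ge0$ are functions of the signs with $\sum_k\pi_k\le1$ and $\mathbb E\sum_k\pi_k=a$. Take a maximiser for $S$. Put $p_k=\mathbb E\pi_k$ and $\mu_k=\mathbb E[\epsilon\pi_k]/p_k$, omitting indices with $p_k=0$. Using the same $\pi$ for another sample $S'$ gives

$$f_a(S)-f_a(S')\le\sum_i\beta_i(S)I_{\omega_i\ne\omega'_i},\qquad\beta_i(S)=\frac2N\sum_k\frac{p_k}a|\mu_{k,i}|.\tag{12}$$

By Jensen's inequality,

$$e^{|\mu_k|^2}\le\mathbb E[\pi_ke^{\langle\mu_k,\epsilon\rangle}]/p_k\le e^{|\mu_k|^2/2}/p_k,$$

so $|\mu_k|^2\le2\ln(1/p_k)$. Therefore

$$\sum_i\beta_i^2\le\frac8{N^2}\sum_k\frac{p_k}a\ln\frac1{p_k}\le\frac8{N^2}\ln\frac Ma.$$

A function of independent variables that satisfies the inequality in (12) with $\sum_i\beta_i^2\le v$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2v)}$ (Boucheron et al., 2013, Theorem 8.6). For $a\ge a_0:=\eta/N$, we may take $v=16r/N$.

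**Step 2: all levels.** For $a\le a'$, formula (2) gives $0\le f_a-f_{a'}\le4(1-a/a')$. Take a grid of $[a_0,1]$ with mesh at most $a_0/N$ and at most $e^{CNr}$ points. Rounding up to the grid changes $f_a$ and $\bar f_a$ by at most $4/N\le4r$. A union bound gives an event $E$, with $\mathbb P(E^c)\le a_0/2$, on which

$$|f_a(S)-\bar f_a|\le Cr\qquad\text{for all }a\in[a_0,1].\tag{13}$$

**Step 3: removing the conditioning.** The infimum formula in (2) gives $\bar f_\alpha\le T_\alpha(Y)$.

Conversely, let $\pi$ attain the maximum in (2) for $T_\alpha(Y)$, and put $a=\mathbb E[\pi|S]$, so that $\mathbb Ea=\alpha$. We use (13) on $E\cap\{a\ge a_0\}$, the bound $|f_a-\bar f_a|\le4$ elsewhere, and then the concavity of $a\mapsto a\bar f_a$:

$$\alpha T_\alpha(Y)\le\mathbb E[af_a(S)]\le\mathbb E[a\bar f_a]+C\alpha r+6a_0\le\alpha\bar f_\alpha+C\alpha r+6a_0.$$

For $\alpha\ge\eta$, we have $a_0/\alpha\le1/N\le r$. Hence $|T_\alpha(Y)-\bar f_\alpha|\le Cr$, and (13) proves the lemma. □
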